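# Reproducing the standardized true sample in partial linear models with general distortion measurement errors: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when data with multiplicative and additive distortion measurement errors can be converted into an array that no test can tell from the standardized undistorted sample. The number $p$ of covariates is fixed, and the confounder is univariate with density bounded above and below. The distortions are Hölder of order $s$, the multiplicative ones bounded away from zero. The undistorted variables have an unknown positive density with exponential tails, whose logarithm is locally Hölder of order $t$ with polynomially growing norm. Put
$$s^*(t)=\max\left\{\frac1{2(t-1)},\ \frac{p+6}{8t+2p-4},\ \frac14\right\}\quad(t>1),\qquad s^*(t)=\infty\quad(t\le1).$$
For $s>s^*(t)$ we construct a randomized calibration whose total variation error tends to zero uniformly. Every location and scale invariant procedure then behaves as it does on exact data. For $s<s^*(t)$, and classes of large enough radius, the worst-case error of every calibration tends to one, even if only the response is distorted and only additively. An example shows that standardization cannot be omitted. The case $s=s^*(t)$ is left open.

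**AMS subject classifications:** Primary 62B15; secondary 62G05, 62G20.

**Keywords and phrases:** Calibration, distortion measurement errors, Le Cam deficiency, lower bound, partial linear model.

## 1. Introduction

When a response and its covariates are recorded on scales that drift with an observed confounder $U$, a natural description is

$$\begin{cases}Y=X^{\mathrm T}\beta_0+g(Z)+\epsilon,\qquad E(\epsilon\mid X,Z)=0,\\ \widetilde Y=\phi_M(U)Y+\phi_A(U),\\ \widetilde X=\psi_M(U)X+\psi_A(U).\end{cases}\tag{1.1}$$

Here $X\in\mathbb R^p$, the matrix $\psi_M$ is diagonal, the distortion functions are unknown, and $U$ is independent of $(X,Y,Z)$. We observe $n$ independent copies of $(\widetilde X,\widetilde Y,Z,U)$. This is the model of Zhang [21], which extends covariate-adjusted regression [17].

The usual treatment is calibration: estimate the distortions, invert them, and pass the result to a method designed for exact data. Conditional means are used for this purpose in [6], conditional absolute means in [7], and conditional variances in [21, 22]. Each method applied afterwards needs its own analysis. For profile least squares, [21] finds that the additive distortions leave the asymptotic variance unchanged, and that a zero coefficient is estimated as well as from exact data.

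The strongest general results of this kind that we know come from copula theory. In location-scale models, the empirical copula process of the residuals has the same limit as that of the errors [9, 14]. Nonparametric margins are treated in [15]. These results cover smooth functionals of one empirical process. Total variation approximations for regression experiments [3, 4, 10] take the regression function, or its variance, as the target. They do not reproduce a sample from an unknown joint law.

This paper determines how far the oracle property in [21] can be extended. We ask for a single calibration that works for all location and scale invariant procedures at once. This is a question about Le Cam's deficiency [12]. Under the conditions of Section 2.1, the deficiency tends to zero for $s>s^*(t)$ and, for a large enough class, to one for $s<s^*(t)$. The threshold has three pieces, and the middle one depends on the number of covariates. For $t=2$ it equals $1/2$. For distortions of order $s=3$, corresponding to the three derivatives assumed in [21], the dividing line is $t=7/6$.

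Several ideas are borrowed.

- The expansion of a slightly blurred density is the small-error approximation of [5, 8].
- Accept-or-replace steps are common in reductions between models [2].
- Adding a few synthetic observations, and the sensitivity of a high-dimensional experiment to a small loss of information, are themes of [1, 13].
- The converse uses information densities as in [20].
- The floor $1/4$ is the known barrier for quadratic functionals and variances [16, 18].

Two steps are particular to this problem. One aligns independently calibrated batches more accurately than their locations and scales can be estimated. The other bounds the information lost to the distortion by comparing posterior laws of the distortion.

Section 2 gives the calibration and its guarantee, and Section 3 gives the lower bound. Section 4 treats testing, variable selection and confidence intervals. The proofs are in the appendix.

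## 2. Calibration method and asymptotic results

### 2.1. Conditions and target

Write $W=(X^{\mathrm T},Y)^{\mathrm T}$, $V=(W,Z)$ and $D=p+2$, and define $\widetilde W$ and $\widetilde V$ likewise. Operations on $W$ are coordinatewise. An *affine map* acts by an increasing affine function on each coordinate of $W$ and leaves $Z$ fixed.

The Hölder norm $\|\cdot\|_t$ is the maximum of the sup norms of all derivatives of order at most $k=\lceil t\rceil-1$ and the $(t-k)$-Hölder constants of those of order $k$. Let $\mathcal P(s,t,L)$ be the set of models (1.1) satisfying the following conditions.

**(C1)** $U$ has a density on $[0,1]$ with values in $[1/L,L]$.

**(C2)** Every distortion function has $\|\cdot\|_s\le L$. The multiplicative ones are at least $1/L$ and have mean one. The additive ones have mean zero.

**(C3)** $V$ has a positive density $f$ on $\mathbb R^{p+1}\times[0,1]$ with $f(w,z)\le Le^{-|w|/L}$. For every $R>0$, $\|\log f\|_t\le L(1+R)^L$ on $\{|w|\le R\}$.

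Condition (C3) admits Gaussian and logistic tails. It asks more of the law of $V$ than [21] does, while (C2) allows rougher distortions.

Let $\mathsf S(V_1,\dots,V_n)$ be the array obtained by centering each coordinate of $W$ at its sample mean and dividing by its sample standard deviation. Let $\mathcal O$ denote the observed data. Define

$$\Delta_n=\inf_{\mathcal K}\ \sup_{P\in\mathcal P(s,t,L)}\big\|\mathcal L_P\{\mathcal K(\mathcal O)\}-\mathcal L_P\{\mathsf S(V_1,\dots,V_n)\}\big\|_{\rm TV},\tag{2.1}$$

where $\mathcal K$ ranges over all randomized maps and $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. Put

$$\alpha_s=\frac s{2s+1},\qquad \alpha^*=\max\left\{\frac1{2t},\ \frac{D+4}{4(2t+D)},\ \frac16\right\}.\tag{2.2}$$

Then $s>s^*(t)$ is equivalent to $\alpha_s>\alpha^*$, and $s<s^*(t)$ to $\alpha_s<\alpha^*$.

### 2.2. Calibration

Suppose $s>s^*(t)$, so that $t>1$. There are two cases.

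- *Case I:* $\alpha_s>1/\{2(t\wedge2)\}$. Fix $\alpha$ strictly between these two numbers.
- *Case II:* otherwise. Then $t>2$ and $1/4<s\le1/2$. Fix $\alpha\in(\alpha^*,\alpha_s)$.

Let $m=\lceil n^{1/(2D+4)}\rceil$, and call the first $m$ observations the *pilot*. For $N=2m,4m,8m,\dots$ below $n$, *batch $N$* consists of the indices $N<i\le\min(2N,n)$. It is calibrated using four disjoint subsets $T_1,\dots,T_4$ of $\{N/2<i\le N\}$, each of size $N'=\lfloor N/8\rfloor$. Put
$$\delta=N^{-\alpha},\qquad B=[-\lceil\log^2n\rceil,\lceil\log^2n\rceil]^{p+1}\times[0,1].$$
When a formula below is undefined on the sample, any fixed default may be used.

**Step 1: conditional variance calibration.** Divide $[0,1]$ into $\lceil N^{1/(2s+1)}\rceil$ equal intervals. On each interval, use $T_1$ to regress $\widetilde W$ and $\widetilde W^2$ on polynomials in $U$ of degree $\lceil s\rceil-1$. This gives estimates $\hat\mu(u)$ and $\hat\sigma(u)$ of the conditional mean and standard deviation of $\widetilde W$. Set
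$$R=\{\widetilde W-\hat\mu(U)\}/\hat\sigma(U).$$
The same construction from the pilot, with $m$ in place of $N$, defines $R^0$.

**Step 2: removal of the remaining blur.** In Case I put $(W',Z')=(R,Z)$. In Case II, cut the intervals of Step 1 into equal bins $I_l$ of length $h\asymp N^{-(4s+1)/(8s)}$. Let $N_l$ be the number of $i\in T_2$ with $U_i\in I_l$. Put $\kappa(w)=(w,(w^2-1)/2)\in\mathbb R^{2p+2}$ and

$$\hat\Omega=\frac1{N'}\sum_l\frac1{N_l-1}\sum_{\substack{i\ne j\in T_2\\U_i,U_j\in I_l}}\kappa(R_i)\kappa(R_j)^{\mathrm T}-\bar\kappa\bar\kappa^{\mathrm T},\tag{2.3}$$

where $\bar\kappa$ is the mean of $\kappa(R_i)$ over $T_2$. For a matrix $\Omega$ indexed by pairs $(j,r)\in\{0,1\}\times\{1,\dots,p+1\}$, define

$$\mathcal A_\Omega\varphi=\frac12\sum_{j,r,j',r'}\Omega_{jr,j'r'}\,\partial_{w_r}\partial_{w_{r'}}\big(w_r^{j}w_{r'}^{j'}\varphi\big).$$

Divide $B$ into cubes of side $b=1/\lceil N^{1/(2t+D)}\rceil$. Let $\hat q$ be the orthogonal series density estimator computed from $(R_i,Z_i)$, $i\in T_3$, using polynomials of degree $\lceil t\rceil-1$ on each cube. Let $\hat\eta$ be $\mathcal A_{\hat\Omega}\hat q/\hat q$ truncated to $[-\delta^2,\delta^2]$, with $\hat\eta=0$ where $\hat q\le0$. Let $\check q$ be the probability density on $B$ proportional to the positive part $\hat q_+$.

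If $(R,Z)=v\in B$, then with probability $\delta^2+\hat\eta(v)$ replace it by an independent draw from $\check q$. In all other cases keep it. Call the result $(W',Z')$.

**Step 3: alignment.** Compute both $W'$ and $R^0$ for the observations in $T_4$. Let $\hat\Gamma$ be the affine map that carries the sample means and standard deviations of $W'$ to those of $R^0$. The output for each observation in batch $N$ is $(\hat\Gamma W',Z')$.

**Step 4: completion.** Form a histogram on $B$, with cubes of side $1/\lceil n^{1/(D+2)}\rceil$, from the $n-2m$ outputs. Fill the first $2m$ rows with independent draws from it, and apply $\mathsf S$.

Denote the whole procedure by $\mathcal K_n$.

### 2.3. Asymptotic results

**Theorem 2.1.** *Suppose $s>s^*(t)$. There is $c>0$ such that, for all large $n$,*
$$\sup_{P\in\mathcal P(s,t,L)}\big\|\mathcal L_P\{\mathcal K_n(\mathcal O)\}-\mathcal L_P\{\mathsf S(V_1,\dots,V_n)\}\big\|_{\rm TV}\le n^{-c}.$$

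**Remark.** The procedure uses $s$ and $t$, but not $L$ or the law of $U$. Only a vanishing expected fraction of the rows is synthetic. The proof does not use the regression equation in (1.1), so the theorem also applies to tests of that equation under alternatives satisfying (C1)–(C3).

## 3. Lower bound

**Theorem 3.1.** *Suppose $s<s^*(t)$ and $L\ge L_0(p,s,t)$, for a sufficiently large constant $L_0$. Then $\Delta_n\to1$. This remains true if $U$ is known to be uniform and $\phi_A$ is known to be the only nontrivial distortion.*

**Remark.** Each piece of the threshold reflects a different obstacle.

| Range of $t$ | $s^*(t)$ | Obstacle |
|---|---|---|
| $1<t\le2$ | $1/\{2(t-1)\}$ | The unlearned part of the distortion blurs fine features of $f$ that exact data can detect. |
| $2\le t\le(p+14)/4$ | $(p+6)/(8t+2p-4)$ | Each of many features loses a vanishing fraction of its information, but the total loss is detectable. |
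| $t\ge(p+14)/4$ | $1/4$ | Distortion is confused with regression noise. |

For fixed $t\ge2$ the threshold tends to $1/2$ as $p\to\infty$. Thus adding covariates, even undistorted ones, can make a given distortion of the response impossible to remove.

In the models used for the first two pieces, $\beta_0=0$ and there is no multiplicative distortion. This is the setting in which [21] finds no loss for least squares. Theorem 3.1 shows that this conclusion does not extend to all invariant procedures, however smooth the distortion is when $t\le1$.

## 4. Hypothesis testing, variable selection and confidence intervals

Call a statistic *invariant* if it is unchanged when one affine map is applied to all rows. Such a statistic has the same value at $(V_1,\dots,V_n)$ as at $\mathsf S(V_1,\dots,V_n)$. Theorem 2.1 therefore gives the following.

**Corollary 4.1.** *If $s>s^*(t)$, the law of any invariant statistic computed from $\mathcal K_n(\mathcal O)$ is within $n^{-c}$ in total variation of its law on the undistorted sample. The bound is uniform over $\mathcal P(s,t,L)$ and over all such statistics, including randomized ones.*

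Examples include Wald and empirical likelihood tests that a set of coefficients vanishes, the model chosen by SCAD from standardized variables, and studentized lack-of-fit tests. Bootstrap versions and data-driven tuning are covered whenever the resulting procedure is invariant.

A nonzero slope is not invariant, and here the conclusion fails. For $|\vartheta|\le1$ let $P_\vartheta$ be the following model. The variables $X\sim N(0,I_p)$, $Z\sim\mathrm U[0,1]$ and $e\sim N(0,\sigma^2)$ are independent, $U$ has density $1+\vartheta(u-1/2)$, and

$$Y=(1+\vartheta/12)(X_1+e),\qquad\phi_M(u)=\frac{u+1/2}{1+\vartheta/12}.\tag{4.1}$$

All other distortions are trivial. These models lie in $\mathcal P(s,t,L)$ for large $L$, and $\beta_{01}=1+\vartheta/12$. Let $\Phi$ be the standard normal distribution function.

**Proposition 4.2.** *In the models (4.1):*

*(a) Any intervals $I_n$ with $\sqrt n\,|I_n|\to2z\sigma$ in $P_0$-probability satisfy*
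$$\lim_{H\to\infty}\limsup_{n\to\infty}\inf_{|\vartheta|\le H/\sqrt n}P_\vartheta(\beta_{01}\in I_n)\le2\Phi(\sqrt{12}\,z\sigma)-1.$$

*(b) The deficiency defined as in (2.1), but without $\mathsf S$, has lower limit at least $\sup_{x>0}2\{\Phi(x/\sigma)-\Phi(\sqrt{12}\,x)\}$. This is positive for $\sigma^2<1/12$ and tends to one as $\sigma\to0$.*

**Remark.** For $\sigma=0.1$, a nominal 95% interval with the exact-data length has local worst-case coverage at most $0.51$, whatever calibration is used.

This bears on Theorem 3.1 of [21], which states a $\chi^2_p$ limit for the calibrated empirical likelihood ratio at $\beta_0$. In the notation of that paper, $n^{-1}\sum_i\hat\wp_{n,i}(\beta_0)=\hat\Sigma(\hat\beta-\beta_0)$ exactly. Take as given its Theorem 2.1, its expansion (A.28), and the convergence $n^{-1}\sum_i\hat\wp_{n,i}\hat\wp_{n,i}^{\mathrm T}\to\Sigma_{0\epsilon}$ used there. The limit is then a weighted sum of $\chi_1^2$ variables, with weights the eigenvalues of $I_p+\Sigma_{0\epsilon}^{-1}\Sigma_0\Sigma_{\phi_M,\psi_M}\Sigma_0$. It is $\chi^2_p$ only if $\Sigma_{\phi_M,\psi_M}=0$. None of our proofs uses results from [21].

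## Appendix A

The constants $c,C>0$ may change from line to line. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Cauchy–Schwarz inequality gives

$$|E_PT-E_QT|^2\le2H^2(P,Q)\,(E_P|T|^2+E_Q|T|^2).\tag{A.1}$$

### A.1. Three technical lemmas

Write $x_n=O_*(r_n)$ if, for each $\varepsilon>0$, there is $c>0$ with $P(|x_n|>n^\varepsilon r_n)\le n^{-c}$ for large $n$, uniformly over models and batches. Powers of $\log n$ are $O_*(1)$. By Markov's inequality, a conditional mean square of order $O_*(r_n^2)$ gives a quantity of order $O_*(r_n)$.

Call a quantity *negligible* if it is $O_*(n^{-c}N^{-1/2})$ for some $c>0$. Since $N\ge m$, anything of order $O_*(N^{-1/2-c})$ is negligible.

Let $\xi$ be $W$ standardized by its population means and standard deviations. By (C3), these means are bounded, and these standard deviations are bounded above and below. The density of $(\xi,Z)$ therefore satisfies (C3) with a larger $L$. In Sections A.1 and A.2, $f$ denotes this density.

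For $d=(d_0,d_1)\in\mathbb R^{2p+2}$ let $\gamma_d(w)=d_0+(1+d_1)w$, and let $f_d$ be the density of $(\gamma_d\xi,Z)$. Since $\widetilde W=\mu(U)+\sigma(U)\xi$, where $\mu$ and $\sigma$ are the conditional mean and standard deviation,

$$R=\gamma_{d(U)}\xi,\qquad d_0=(\mu-\hat\mu)/\hat\sigma,\qquad d_1=\sigma/\hat\sigma-1.$$

**Lemma A.1.** *For some $c>0$, $\sup_u|d(u)|\le\delta n^{-c}$ with probability at least $1-n^{-c}$. The same holds for the pilot with $\delta_0=m^{-\alpha}$ in place of $\delta$.*

*Proof.* The regression functions $\mu$ and $\mu^2+\sigma^2$ have bounded $s$-norm, and $\sigma$ is bounded below. By (C1) and Bernstein's inequality, outside an event of probability $n^{-c}$, every interval contains $\asymp N^{2\alpha_s}$ points and has a well-conditioned rescaled Gram matrix. The bias is then $O(N^{-\alpha_s})$.

The regression errors have bounded conditional moments of every order. Rosenthal's inequality with a high moment, and a union bound over the intervals, bound the stochastic error by $O_*(N^{-\alpha_s})$. Finally $N^{-\alpha_s}\le\delta n^{-c}$, since $\alpha<\alpha_s$ and $N\ge m$. □

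From now on we condition on $T_1$ and the pilot, and work on the events of Lemma A.1.

**Lemma A.2.** *Let $t>1$ and fix $c>0$.*

*(a) Uniformly in $v\in B$, on the set $\{|d|\le n^{-c},\ |v'-v|\le n^{-c}\}$ the function $(d,v')\mapsto f_d(v')$ equals $f(v)\{1+o(1)\}$ and has $t$-norm at most $f(v)\log^Cn$. For $|d|\le n^{-c}$, the integral $\int_{B^c}(1+|w|)^4f_d$ is smaller than any power of $1/n$. For $d,d'$ near zero, $H(f_d,f_{d'})\le C|d-d'|$.*

*(b) Let $q=Ef_{d(U)}$ be the density of $(R,Z)$, and put $\bar d=E\,d(U)$ and $\Omega=\operatorname{Cov}d(U)$. On $B$, for large $n$, $|q-f_{\bar d}|\le\delta^{t\wedge2}q$. If $t>2$, then also*
$$|q-f_{\bar d}-\mathcal A_\Omega q|\le\delta^{t\wedge3}q,\qquad|\mathcal A_\Omega q|\le\delta^2q.\tag{A.2}$$

*Proof.* We have
$$\log f_d(w,z)=\log f\{(w-d_0)/(1+d_1),z\}-\sum_r\log(1+d_{1r}).$$
By (C3), this function has $t$-norm at most $\log^Cn$ on the set in (a). The first assertion follows by exponentiating. The second follows from the tail bound. The score in $d$ grows at most polynomially in $w$, so the Fisher information is bounded. This gives the third assertion.

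For (b), expand $f_{d(U)}(v)$ about $\bar d$ and take expectations. The linear term vanishes, which gives the first bound.

If $t>2$, the quadratic term is $\frac12\operatorname{tr}(\Omega\nabla_d^2f_d)$ at $d=\bar d$. At $d=0$ this expression equals $\mathcal A_\Omega f$. To see this, differentiate $\int\varphi f_d=E\varphi(\gamma_d\xi,Z)$ twice for a test function $\varphi$ and integrate by parts. By (a), moving the evaluation point from $\bar d$ to $0$, and then replacing $f$ by $q$, each costs at most $\sup|d|^{t\wedge3}f\log^Cn$. The Taylor remainder has the same bound. The factor $n^{-c}$ in Lemma A.1 absorbs the logarithms. □

**Lemma A.3.** *In Case II, $\hat\Omega-\Omega$ is negligible.*

*Proof.* Let $e(u)=E\{\kappa(R)\mid U=u\}$. Then
$$e=\big(d_0,\ d_1+(d_0^2+d_1^2)/2\big).$$
Hence $|e|\le C\delta$ and $\operatorname{Cov}e(U)=\Omega+O(\delta^3)$. Since $s\le1/2$, the estimates $\hat\mu$ and $\hat\sigma$ are constant on each bin. So $e$ varies by $O(h^s)$ within a bin.

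Outside an event of probability $n^{-c}$, all $N_l\asymp Nh$. Put $e_i=e(U_i)$. Given the $U_i$, the first term of (2.3) has mean
$$\frac1{N'}\sum_ie_ie_i^{\mathrm T}-\frac1{2N'}\sum_l\frac1{N_l-1}\sum_{i\ne j}(e_i-e_j)(e_i-e_j)^{\mathrm T},$$
where the inner sum runs over bin $l$. This equals $E(ee^{\mathrm T})+O_*(\delta^2N^{-1/2}+h^{2s})$.

Split $\kappa(R_i)$ into $e_i$ and a centered part. Before division by $N'$, bin $l$ contributes a linear term of variance $O(N_l\delta^2)$ and a degenerate term of variance $O(1)$. Also $\bar\kappa=Ee+O_*(N^{-1/2})$. Therefore
$$\hat\Omega-\Omega=O_*\big(\delta^3+\delta N^{-1/2}+h^{2s}+N^{-1}h^{-1/2}\big).$$
Each term is negligible, because $\alpha>1/6$ and $1/(4s)<(4s+1)/(8s)<1$. □

### A.2. Proof of Theorem 2.1

**Step 1.** Let $q'$ be the density of $(W',Z')$ for a new observation, given the pilot and $T_1,T_2,T_3$. We show that

$$H(q',f_{\bar d})\ \text{is negligible}.\tag{A.3}$$

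We use $H^2(q',f_{\bar d})\le\int_B(q'-f_{\bar d})^2/f_{\bar d}+\int_{B^c}(q'+f_{\bar d})$. Outside $B$ we have $q'=q$, so the last integral is harmless by Lemma A.2(a). In Case I, (A.3) follows from Lemma A.2(b), since $\alpha(t\wedge2)>1/2$.

In Case II, write $\|\varphi\|_q^2=\int_B\varphi^2q$ and
$$\mathcal E^2=\sum_{|\nu|\le2}\|\partial^\nu(\hat q-q)/q\|_q^2,$$
with derivatives taken inside the cubes. By Lemma A.2(a), $q$ is within a factor two of a constant on each cube, and its $t$-norm there is at most $q\log^Cn$. Thus $\partial^\nu\hat q$ has bias at most $b^{t-|\nu|}q\log^Cn$ and variance at most $Cq/(Nb^{D+2|\nu|})$. The volume of $B$ is at most $\log^Cn$, so
$$\mathcal E=O_*\big(N^{-(t-2)/(2t+D)}\big).$$
The second term of (2.2) is exactly the condition $2\alpha+(t-2)/(2t+D)>1/2$. Hence $\delta^2\mathcal E$ is negligible.

Put $\eta=\mathcal A_\Omega q/q$, so that $|\eta|\le\delta^2$ on $B$. Considering separately $\hat q\ge q/2$ and $\hat q<q/2$ gives
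$$|\hat\eta-\eta|\le\frac{2|\mathcal A_{\hat\Omega}\hat q-\mathcal A_\Omega q|+4\delta^2|\hat q-q|}{q}.$$
Now $\mathcal A_{\hat\Omega}\hat q-\mathcal A_\Omega q=\mathcal A_{\hat\Omega}(\hat q-q)+\mathcal A_{\hat\Omega-\Omega}q$ and $|\hat\Omega|\le C\delta^2+|\hat\Omega-\Omega|$. Lemma A.3 therefore shows that $\|\hat\eta-\eta\|_q$ is negligible.

Taking the positive part of $\hat q$ does not increase its error, and $\int_B\hat q_+=\int_Bq+O(\mathcal E)$. Hence $\delta^2\|(\check q-q)/q\|_q$ is negligible.

Let $\pi=\int_Bq(\delta^2+\hat\eta)$ be the probability of replacement. On $B$ we have $q'=q(1-\delta^2-\hat\eta)+\pi\check q$, so
$$q'-f_{\bar d}=(q-f_{\bar d}-\mathcal A_\Omega q)+q(\eta-\hat\eta)+\delta^2(\check q-q)+(\pi-\delta^2)\check q.$$
The first term is controlled by (A.2), since $\alpha(t\wedge3)>1/2$. Integrating (A.2) over $B$, and using that $q$ and $f_{\bar d}$ both have total mass one, shows that $\int_Bq\eta$ is negligible. Hence so is $\pi-\delta^2$. All four terms, divided by $q$, have negligible $\|\cdot\|_q$-norm. Since $f_{\bar d}\sim q$ on $B$, this proves (A.3).

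**Step 2.** For $\nu$ near zero, let $\gamma[\nu]$ be the affine map with $E\kappa(\gamma[\nu]\xi)=\nu$. Its coefficients are smooth functions of $\nu$. Put
$$\nu^0=E\kappa(R^0),\qquad\nu'=E\kappa(W'),\qquad\bar\nu=\int\kappa f_{\bar d},$$
with the expectations taken over a new observation. Then $\gamma[\bar\nu]=\gamma_{\bar d}$, and $\nu'-\bar\nu$ is negligible by (A.1) and (A.3).

Let $F$ be the law of $(\gamma[\nu^0]\xi,Z)$. It depends on the data only through the pilot, and is the same for every batch.

We have $|R-R^0|\le C\delta_0(1+|\xi|)$. A replacement has probability at most $2\delta^2$ and involves only points of $B$. Thus
$$E|\kappa(W')-\kappa(R^0)|^2=O_*(\delta_0^2).$$
Let $\zeta=\nu'-\nu^0$, and let $\hat\nu^0$ and $\hat\zeta$ be the corresponding sample means over $T_4$. Then
$$\zeta=O_*(\delta_0),\qquad\hat\zeta-\zeta=O_*(\delta_0N^{-1/2}),\qquad\hat\nu^0-\nu^0=O_*(N^{-1/2}).$$

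The map $G(\nu,\zeta)=\gamma[\nu]\circ\gamma[\nu+\zeta]^{-1}$ is smooth, and $\hat\Gamma=G(\hat\nu^0,\hat\zeta)$. Since $G(\nu,0)$ is the identity for every $\nu$, the derivative of $G$ in $\nu$ is $O(|\zeta|)$. In terms of coefficients,
$$|\hat\Gamma-G(\nu^0,\zeta)|\le C\big(|\hat\zeta-\zeta|+|\zeta|\,|\hat\nu^0-\nu^0|\big)=O_*(\delta_0N^{-1/2}).$$
This is negligible, and hence so is $\hat\Gamma\circ\gamma_{\bar d}-\gamma[\nu^0]$.

Let $Q_N$ be the law of an output of batch $N$, given everything that precedes the batch. Hellinger distance is invariant under $\hat\Gamma$. So (A.3) and Lemma A.2(a) show that $H(Q_N,F)$ is negligible.

**Step 3.** Given the past, the outputs of batch $N$ are at most $N$ independent draws from $Q_N$. Their joint law is within $\sqrt N\,H(Q_N,F)$ of the corresponding power of $F$ in total variation. This bound is at most $n^{-c}$ outside an event of probability $n^{-c}$.

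There are $O(\log n)$ batches. Coupling them in turn shows that, outside an event of probability $n^{-c}$, the outputs coincide with variables that are independent with law $F$ given the pilot.

For such variables, the histogram in Step 4 of the procedure has expected total variation error at most $n^{-1/(D+2)}\log^Cn$. Indeed, its bias is bounded by Lemma A.2(a), and its stochastic error by the square root of the number of cubes divided by the sample size. The $2m$ added rows therefore cost at most $2mn^{-1/(D+2)}\log^Cn\le n^{-c}$.

Finally, $F$ is an affine image of the law of $V$, and $\mathsf S$ is invariant. So $\mathsf S$ applied to $n$ independent draws from $F$ has the law of $\mathsf S(V_1,\dots,V_n)$. □

### A.3. Proof of Theorem 3.1

Steps 1–5 treat the case
$$\alpha_s<\max\left\{\frac1{2t},\frac{D+4}{4(2t+D)}\right\},$$
and Step 6 treats $s<1/4$. Together they cover $s<s^*(t)$.

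We may assume $t>1$. If $t\le1$, run the construction with some $t'>1$ satisfying $\alpha_s<1/(2t')$. Its models also satisfy (C3) with exponent $t$.

**Step 1: the models.** Choose $\alpha\in(\alpha_s,1/2)$ and $\gamma$ such that

$$\frac1{2t+D}\le\gamma<\alpha,\qquad2\alpha+\gamma(t-2)<\frac12.\tag{A.4}$$

For $t\le2$, take $\alpha$ just below $1/(2t)$ and $\gamma$ just below $\alpha$. For $t>2$, take $\gamma=1/(2t+D)$ and $\alpha$ just below $(D+4)/\{4(2t+D)\}$. Define
$$b=1/\lceil n^\gamma\rceil,\qquad a=b^t/\log n,\qquad\rho=n^{-\alpha},\qquad M=\lceil nb^{2t}\rceil,$$
$$K=\lceil n\rho^2\log n\rceil,\qquad k=n/K,\qquad J=n\rho^2a^2/b^2.$$
By (A.4) and $t>1$,

$$M\le\min(n,b^{-D}),\quad J\ge n^c\sqrt M,\quad k\ge n^c,\quad\rho/b+a/b+k\rho^2\to0.\tag{A.5}$$

Let $f_0$ be the law under which $W\sim N(0,I_{p+1})$ and $Z\sim\mathrm U[0,1]$ are independent. Fix a nonzero $\varphi\in C_c^\infty((0,1)^D)$ such that $\int\varphi\,dy=\int y\varphi\,dy=0$ for all values of the other coordinates.

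Divide $[0,1]^D$ into cubes of side $b$, and collect them into $M$ groups whose sizes differ by at most one. Let $\varphi_j$ be the sum of $\varphi\{(v-v_0)/b\}$ over the lower corners $v_0$ of the cubes in group $j$. For $\theta\in\{-1,1\}^M$ put
$$f_\theta=f_0+a\sum_j\theta_j\varphi_j,\qquad r_\theta=f_\theta/f_0,\qquad h_\theta=\partial_y\log r_\theta.$$
Since $ab^{-t}\to0$, each $f_\theta$ satisfies (C3). Also $E(Y\mid X,Z)=0$, so (1.1) holds with $\beta_0=0$ and $g=0$. Direct calculation gives

$$|h_\theta|\le\frac{Ca}b,\qquad|\partial_yh_\theta|\le\frac{Ca}{b^2},\qquad\int h_\theta f_\theta=0,\qquad\int h_\theta^2f_\theta\asymp\frac{a^2}{b^2}.\tag{A.6}$$

Let $U$ be uniform. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$, and set
$$\phi_A=\sum_{l=1}^K\tau_l\chi_l,\qquad\chi_l(u)=\chi(Ku-l+1).$$
Take $\theta$ uniform and, independently, $\tau_1,\dots,\tau_K$ independent $N(0,\rho^2)$. With probability tending to one,
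$$\|\phi_A\|_s\le CK^s\rho\sqrt{\log n}\to0,$$
because $\alpha>\alpha_s$. The random model therefore lies in $\mathcal P(s,t,L)$ with probability tending to one.

**Step 2: two information densities.** For an array $\mathbf v=(v_1,\dots,v_n)$ let
$$\Lambda_\theta(\mathbf v)=\prod_ir_\theta(v_i),\qquad\Lambda(\mathbf v)=2^{-M}\sum_\theta\Lambda_\theta(\mathbf v).$$
Let $\mathbf V(\tau')$ be the observed array with $\sum_l\tau_l'\chi_l(U_i)$ subtracted from each response. The true array is $\mathbf V=\mathbf V(\tau)$.

Under the reference density $f_0$, the posterior law of $\tau$ given $\mathcal O$ is $\Pi=\bigotimes_lN(\mu_l,v_l)$, where
$$v_l=\Big\{\rho^{-2}+\sum_i\chi_l(U_i)^2\Big\}^{-1},\qquad\mu_l=v_l\sum_i\chi_l(U_i)\widetilde Y_i.$$
The likelihood ratio of $\mathcal O$ under $f_\theta$ against $f_0$ is therefore
$$\widetilde\Lambda_\theta=\int\Lambda_\theta\{\mathbf V(\tau')\}\,\Pi(d\tau').$$
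Let $\widetilde\Lambda$ be its average over $\theta$. Define
$$\iota=\log\frac{\Lambda_\theta(\mathbf V)}{\Lambda(\mathbf V)},\qquad\tilde\iota=\log\frac{\widetilde\Lambda_\theta}{\widetilde\Lambda}.$$
Then

$$\iota-\tilde\iota=\ell_1-\ell_2,\qquad\ell_1=\log\frac{\Lambda_\theta(\mathbf V)}{\widetilde\Lambda_\theta},\qquad\ell_2=\log\frac{\Lambda(\mathbf V)}{\widetilde\Lambda}.\tag{A.7}$$

Changing one $V_i$ changes $\iota$ by at most $Ca$. The Efron–Stein inequality gives $\operatorname{Var}(\iota\mid\theta)\le Cna^2\le CM$.

Moreover, $\iota$ is a sum of $M$ terms, one for each group. The probability of each group does not depend on $\theta$. So the conditional mean of the $j$th term given $\theta$ depends only on $\theta_j$. It is the Kullback–Leibler divergence of a law from an equal mixture of that law and another, and so lies in $[0,\log2]$. Hence $\operatorname{Var}\iota\le CM$, and (A.5) gives

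$$\iota-E\iota=o_P(J).\tag{A.8}$$

**Step 3: $\ell_2=o_P(J)$.** The posterior law of $\tau$ given $\mathcal O$ has density $\Lambda\{\mathbf V(\tau)\}/\widetilde\Lambda$ with respect to $\Pi$.

We use the Gaussian logarithmic Sobolev inequality [11]: if $\Pi$ is Gaussian with covariance at most $\rho^2I$ and $dQ/d\Pi\propto e^{G}$ with $G$ smooth, then $\mathrm{KL}(Q\|\Pi)\le\frac12\rho^2E_Q|\nabla G|^2$. With $G_i=\partial_{y_i}\log\Lambda(\mathbf V)$, it gives
$$E\ell_2\le\frac{\rho^2}2\sum_lE\Big\{\sum_i\chi_l(U_i)G_i\Big\}^2=\frac{\rho^2}2\sum_iEG_i^2.$$
The equality holds because the $U_i$ are independent of one another and of $\mathbf V$, with $E\chi_l(U)=0$ and $\sum_lE\chi_l(U)^2=1$.

Now $G_i=E\{h_\theta(V_i)\mid\mathbf V\}$, which vanishes if $V_i$ lies in no group. On group $j$,
$$h_\theta=\theta_ja\,\partial_y(\varphi_j/f_0)+O(a^2/b).$$
So $|G_i|\le C(a/b)(|\bar\theta_j|+a)$ there, where $\bar\theta_j=E(\theta_j\mid\mathbf V)$.

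Let $n_j$ be the number of observations in group $j$. Given $n_j$, let $p_\pm$ be their joint densities under $\theta_j=\pm1$. Then
$$E(\bar\theta_j^2\mid n_j)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-)\le Cn_ja^2.$$
Since $En_j^2\le C(n/M)^2$, it follows that
$$\sum_iEG_i^2\le C\,\frac{na^2}{b^2}\cdot\frac{na^2}M,\qquad E\ell_2\le\frac{CJ}{\log^2n}.$$
Also $Ee^{-\ell_2}=1$, so the negative part of $\ell_2$ has mean at most one. Markov's inequality gives $\ell_2=o_P(J)$.

**Step 4: $\ell_1\ge cJ$ with probability tending to one.** Condition on $\theta$ and on the $U_i$. With probability tending to one, each of the $K$ bins contains at most $2k$ points and satisfies $k/2\le\sum_i\chi_l(U_i)^2\le2k$. We work on this event.

Let $P_l$ be the joint law of $\tau_l$ and the observations in bin $l$. Let $P_l'$ have the same marginal law for the observations, but draw $\tau_l$ from $N(\mu_l,v_l)$. The bins are independent and $\ell_1=\sum_l\log(dP_l/dP_l')$. Hence

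$$Ee^{-\ell_1/2}=\prod_l\{1-H^2(P_l,P_l')/2\}.\tag{A.9}$$

Fix a bin and drop the index $l$. Write $\chi_i=\chi_l(U_i)$ and
$$A=-\sum_i\chi_ih_\theta(V_i),\qquad\widetilde A=-\sum_i\chi_ih_\theta(\widetilde V_i),\qquad T=(\tau-\mu)\widetilde A.$$
Norms below are taken under $P$. By (A.6), $A$ is a sum of bounded independent centered terms, with
$$\varsigma^2:=EA^2\asymp ka^2/b^2,\qquad\|A\|_4\le C\varsigma.$$

Given $\tau$, the difference $\widetilde A-A$ is a sum of independent terms, each bounded by $C|\tau|a/b^2$. Each term has mean at most $C|\tau|a/b$ in absolute value. To see this, move the shift from $h_\theta$ to $f_\theta$, which is uniformly Lipschitz, and recall that $h_\theta$ is supported in the unit cube. Therefore, by (A.5),
$$\|\widetilde A-A\|_4\le C\varsigma(\rho/b+\rho\sqrt k)=o(\varsigma).$$
Also $v\sim\rho^2$ and $\|\mu\|_4\le C\rho^2(\sqrt k+k\rho)=o(\rho)$.

The posterior density of $\tau$ under $P$ is the $N(\mu,v)$ density multiplied by a factor whose logarithmic derivative is $A$. Integration by parts shows that $\tau-\mu$ and $vA$ have the same conditional mean given the observations. Since $\widetilde A$ is a function of the observations,
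$$E_PT=vE(A\widetilde A)\sim\rho^2\varsigma^2,\qquad E_{P'}T=0.$$
The moment bounds above give $E_PT^2+E_{P'}T^2\le C\rho^2\varsigma^2$. By (A.1), $H^2(P_l,P_l')\ge c\rho^2\varsigma^2$, uniformly in $l$.

Since $K\rho^2\varsigma^2\asymp J$, the product in (A.9) is at most $e^{-cJ}$. Markov's inequality proves the claim.

**Step 5: a decision problem.** By (A.7), (A.8) and Steps 3 and 4, there is $c_0>0$ such that, with $x=E\iota-c_0J$,

$$P(\iota\ge x+1)\to1,\qquad P(\tilde\iota\le x-c_0J)\to1.\tag{A.10}$$

Let $\mathcal G$ be the set of affine maps whose intercepts lie in $[-1,1]$ and whose slopes lie in $[1/2,2]$, on a grid of mesh $n^{-2}$. Then $|\mathcal G|\le n^C$. For any array $\mathbf v$ define the list
$$\mathcal D(\mathbf v)=\{\theta':\ \Lambda_{\theta'}(\Gamma\mathbf v)\ge e^x\Lambda(\Gamma\mathbf v)\ \text{for some }\Gamma\in\mathcal G\}.$$
For each fixed $\Gamma$, the ratio $\Lambda_{\theta'}/\Lambda$ averages to one over $\theta'$. So, for every $\mathbf v$,

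$$2^{-M}|\mathcal D(\mathbf v)|\le n^Ce^{-x}.\tag{A.11}$$

The entries of $\mathsf S(\mathbf V)$ are at most $\sqrt n$ in absolute value. With probability tending to one, some $\Gamma\in\mathcal G$ therefore carries $\mathsf S(\mathbf V)$ to within $Cn^{-3/2}$ of $\mathbf V$ in every entry. The functions $\log r_{\theta'}$ are uniformly Lipschitz, so this changes each $\log\Lambda_{\theta'}$, and $\log\Lambda$, by $O(n^{-1/2})$. By (A.10),
$$P\{\theta\in\mathcal D(\mathsf S(\mathbf V))\}\to1.$$

The joint law of $(\theta,\mathcal O)$ has density $e^{\tilde\iota}$ with respect to the product of its marginals. For any randomized map $\mathcal K$, (A.10) and (A.11) therefore give
$$P\{\theta\in\mathcal D(\mathcal K(\mathcal O))\}\le P(\tilde\iota>x-c_0J)+e^{x-c_0J}n^Ce^{-x}\to0,$$
uniformly in $\mathcal K$.

Whenever $(\theta,\tau)$ gives a model in $\mathcal P(s,t,L)$, the two conditional probabilities of $\theta$ being listed differ by at most the worst-case error of $\mathcal K$ in (2.1). Averaging over $(\theta,\tau)$ yields $\Delta_n\to1$.

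**Step 6: $s<1/4$.** Fix an integer $I$. For $j=1,\dots,I$ let $\omega_j=jn^{-1/2}\log n$. In model $j$, let $X\sim N(0,I_p)$, let $Z$ and $U$ be uniform, and let $Y=X_1+\epsilon$ with $\epsilon\sim N(0,1-\omega_j)$. The variables $X,Z,U,\epsilon$ are independent. With $K=\lceil n\log^3n\rceil$ and independent standard normal $\tau_l,\tau_l'$, take
$$\phi_A(u)=(\omega_j/K)^{1/2}\sum_{l=1}^K(\tau_l\cos2\pi lu+\tau_l'\sin2\pi lu).$$

This function integrates to zero and has pointwise variance $\omega_j$. By Bernstein's inequality for trigonometric polynomials, its sup norm is at most twice its maximum on a grid of $CK$ points, and $\|\phi_A\|_s\le CK^s\|\phi_A\|_\infty$. Thus, with probability tending to one,
$$\|\phi_A\|_s\le CK^s(\omega_j\log n)^{1/2}\to0.$$

Given all $(X_i,Z_i,U_i)$, the vector $(\widetilde Y_i-X_{1i})_{i\le n}$ is $N(0,I_n+\Xi)$ under the mixture. The matrix $\Xi$ has zero diagonal, and
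$$E\|\Xi\|_F^2\le n^2\omega_j^2/(2K)\to0.$$
When $\|\Xi\|_F\le1/2$, the Kullback–Leibler divergence from $N(0,I_n)$ is at most $\|\Xi\|_F^2$. All $I$ mixtures are therefore within $o(1)$ of one law in total variation. No rule based on $\mathcal O$ identifies $j$ with average probability above $1/I+o(1)$.

The sample correlation of $X_1$ and $Y$ is a function of $\mathsf S(\mathbf V)$, and it estimates $(2-\omega_j)^{-1/2}$ with error $O_P(n^{-1/2})$. It therefore identifies $j$ with probability tending to one. Hence $\liminf_n\Delta_n\ge1-1/I$ for every $I$. □

### A.4. Proof of Proposition 4.2

In (4.1), $\widetilde Y=(U+1/2)(X_1+e)$. The conditional law of the data given $U$ does not depend on $\vartheta$. The family is differentiable in quadratic mean at $\vartheta=0$, with Fisher information $1/12$, and $d\beta_{01}/d\vartheta=1/12$. The information bound for $\beta_{01}$ is thus $1/12$.

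Apply the local asymptotic minimax theorem [19, Theorem 8.11] with the loss $1\{|\cdot|>x\}$. For all estimators $T_n$, including randomized ones, it gives

$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta|\le H/\sqrt n}P_\vartheta\big(\sqrt n\,|T_n-\beta_{01}|>x\big)\ge2\{1-\Phi(\sqrt{12}\,x)\}.\tag{A.12}$$

For (a), apply (A.12) to the midpoint of $I_n$ and let $x\downarrow z\sigma$. Contiguity transfers the condition on the length to the local alternatives.

For (b), let $T_n$ be the least squares slope of $Y$ on $X_1$ computed from $\mathcal K(\mathcal O)$. On the true sample, the normalized error of this estimator converges to $N(0,\sigma^2)$, uniformly over $|\vartheta|\le H/\sqrt n$. Comparing this limit with (A.12) gives the stated bound. □
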